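# The Price of Learning Long Memory: A Kolmogorov–Szegő Formula for Whitened Markets with Linearly Many Identically Distributed Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the long memory in a market can be learned from its history? We study $l$ assets observed for $T$ periods. Their whitened returns are an unknown rotation of independent series: $r$ factors with a common law and spectral density $f$, and $l-r$ white noises. The density is bounded away from zero but may have a pole, as in the ARISE process. We let $l$, $r$ and $T$ grow proportionally. For Gaussian series, we determine the limiting minimax one-step forecast error over all forecasters. It is an average of the Kolmogorov–Szegő errors of the spectra $1-\eta+\eta f$, taken over an explicit law of weights $\eta\in(0,1)$. A spectral algorithm that knows neither $f$ nor $r$ comes arbitrarily close to this error. Its guarantee does not need Gaussianity, and holds when the series are causal functions of i.i.d. noise with finite variance. As an application, we compute the share of the predictable variance that a learner can capture. For fractionally integrated factors with memory parameter $d$, this share vanishes as $r/l\to0$ if and only if $d<1/4$ and the limit of $l/T$ is at least an explicit constant.

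## 1 Introduction

Long memory makes a time series predictable, and machine learning is widely used to look for such predictability in asset markets. Zhang and Zhou (2021) proposed the ARISE process as a fractionally integrated model for this purpose. They used it to investigate market efficiency, to examine whether recurrent networks capture the memory of their data, and to build a latent state-space model for forecasting. These applications lack a benchmark. When a model misses part of the memory, the fault may lie with the model, or the history may not contain the missing information.

For one series with a known spectral density $g$, the benchmark is classical. The Kolmogorov–Szegő formula gives the least one-step error of a linear forecast as $\exp\langle\log g\rangle$, where $\langle\cdot\rangle$ is the average over frequencies. In a large market, one must also learn which portfolios carry the memory. If there are $r$ of them among $l$ assets, their span has $r(l-r)$ parameters. This is comparable to the number $lT$ of recorded returns when $l$, $r$ and $T$ are proportional, so results for a fixed number of factors do not apply.

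In this paper, we find the benchmark in this regime, for whitened markets whose independent factors share one spectral density $f$. Let $l/T\to c$ and $r/l\to\rho$. The answer is governed by the scalar function

$$\zeta(x)=\Big\langle\frac{f-1}{1-x+xf}\Big\rangle+\frac{c\,(x-\rho)}{x(1-x)}. \tag{1}$$

One diagonalizes a filtered covariance matrix of the data. An eigenvector with eigenvalue $y$ receives the weight $\eta\in(0,1)$ that solves $\zeta(\eta)=y$, and this portfolio is forecast as a scalar series with spectrum $1-\eta+\eta f$. The non-real solutions of the same equation give the limiting law $\nu$ of the eigenvalues. For Gaussian markets, we prove that the minimax error per asset converges to

$$\mathcal R=\int \exp\big\langle\log\big(1-\eta(y)+\eta(y)f\big)\big\rangle\,\nu(dy). \tag{2}$$

The lower bound covers every forecaster, whatever its architecture or running time. The upper bound needs neither Gaussianity nor knowledge of $f$ and $r$.

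Section 2 discusses earlier work. Section 3 describes the model and the algorithm, and Section 4 states the main theorems. Section 5 applies them to market efficiency, and Section 6 concludes. The appendices contain the full proofs.

## 2 Related Work

**About the efficient market hypothesis.** We use efficiency in the sense of Fama (1970): the history of returns should not yield a profit. Martin and Nagel (2022), Da, Nagel and Xiu (2024), and Kelly, Malamud and Zhou (2024) showed that high-dimensional estimation separates the predictability that exists from the predictability that investors can use. Their unknowns are mean returns or regression coefficients on observed signals. Ours is a latent subspace with its own dynamics.

**About the long-term memory in machine learning.** Greaves-Tunnell and Harchaoui (2019), Zhao et al. (2020), Zhang and Zhou (2021), and Song (2026) ask whether particular sequence models can represent long memory. Our lower bound concerns the information in the data, so it applies to all such models.

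**About the recovery of finitely many factors.** Lam and Yao (2012) estimate dynamic factors from lagged covariances. Li, Wang and Yao (2017) found the phase transition of the lag-one method for fixed $r$. In the related index models, optimal spectral methods were developed by Mondelli and Montanari (2019) and Luo, Alghamdi and Lu (2019) for one direction. Defilippis et al. (2025) and Krzakala, Mergny and Piccolo (2026) treat a fixed number of directions. Our filter $1-1/f$ is the analogue of their optimal preprocessing.

**About the estimation of matrices of linear rank.** Ledoit and Péché (2011) and Bun et al. (2016) derive eigenvalue shrinkage rules from weighted traces of resolvents, and we follow this idea. Burda and Jarosz (2022) allow a temporal correlation that is common to all directions. Pourkamali, Barbier and Macris (2024) study optimal denoising under additive Gaussian noise. For $f>1$, the complex analogue of our random matrix belongs to the ensemble of Borodin and Péché (2008), and $\zeta(x)=y$ corresponds to its saddle-point equation. Our lower bound uses the fact that the optimal shrinkage preserves order, a theme of Sheena and Takemura (1992). We know of no earlier exact minimax forecast error for linearly many dynamic factors.

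## 3 Our Method

We first fix some notation. Write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$. A series with spectral density $g$ has autocovariances $\langle g\,e^{ih\lambda}\rangle$, so unit white noise has $g=1$. Let $\Sigma_n(g)$ be the covariance matrix of $n$ consecutive values. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The open upper half-plane is $\mathbb C^+$.

### 3.1 Markets with Hidden Memory

We observe $X=(X_1,\dots,X_T)\in\mathbb R^{l\times T}$, where

$$X_t=OZ_t$$

and $O$ is an unknown orthogonal matrix. The coordinates of $Z$ are independent, centered, stationary series. The first $r$ have spectral density $f$, and the others have spectral density $1$. Let $\Pi$ be the projection onto the first $r$ columns of $O$, and put $\varphi=f-1$. Two examples come from Zhang and Zhou (2021).

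- **The ARISE process.** Take the memory vector $(d,\dots,d,0,\dots,0)$, with $0<d<1/2$ and independent unit white sources, and observe it in an unknown orthonormal basis. Then $f=|1-e^{i\lambda}|^{-2d}$.
- **The latent state-space model.** Take $r$ independent copies of a state with spectral density $g$, orthonormal loadings, and standard Gaussian observation noise. Then $f=1+g$.

A market $X_t=AZ_t$ reduces to this form when $A$ is invertible and $AA^\top$ is known. This is what we mean by *whitened*. It idealizes the observation that covariances are easier to measure than expected returns (Merton, 1980).

### 3.2 Spectral Weights

Define the filtered covariance matrix

$$S=\frac1T XDX^\top,\qquad D=I-\Sigma_T(f)^{-1}.$$

When $f$ is integrable and bounded away from zero, the function $\zeta$ in (1) is analytic near $\mathbb C^+\cup(0,1)$. Its first term is bounded on $(0,1)$, so $\zeta(0+)=-\infty$ and $\zeta(1-)=+\infty$.

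**Definition 1.** For $y\in\mathbb R$, let $\eta(y)$ be the largest solution of $\zeta(x)=y$ in $(0,1)$. Let $\Omega$ be the open set of $y$ for which there is a solution $a(y)\in\mathbb C^+$. Put

$$\nu(dy)=\Big(1-\frac1c\Big)_+\delta_0(dy)+\frac{\operatorname{Im}a(y)}{\pi c}\,\mathbf 1_\Omega(y)\,dy .$$

Lemma 2 shows, under Assumption 1 below, that $a(y)$ is unique and that $\nu$ is a probability measure with $\int\eta\,d\nu=\rho$. It also shows that $\eta(y)$ is the average squared projection on the factor space of the unit eigenvectors of $S$ with eigenvalue near $y$.

### 3.3 The Forecasting Algorithm

Algorithm 1 estimates the average spectrum by pooling all assets. It selects $\rho$ and the filter length by validation. One validation date suffices, because the loss is averaged over $l$ assets.

> **Algorithm 1: Spectral forecasting with hidden memory**
>
> **Input:** $X_1,\dots,X_T$ and an integer $p\ge2$. **Output:** a forecast $\widehat X^{(p)}_{T+1}$.
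>
> 1. Put $n=T-\lceil\sqrt T\rceil$ and $X_\circ=(X_1,\dots,X_n)$.
> 2. Compute $\hat g_h=(ln)^{-1}\sum_{t\le n-|h|}X_t^\top X_{t+|h|}$ and $\hat g(\lambda)=\sum_{|h|<p}(1-|h|/p)\,\hat g_he^{-ih\lambda}$.
> 3. For each $\hat\rho\in\{1/p,\dots,(p-1)/p\}$, let $\hat f$ be $1+(\hat g-1)/\hat\rho$, clipped to $[1/p,p]$.
> 4. Form $\hat S=n^{-1}X_\circ(I-\Sigma_n(\hat f)^{-1})X_\circ^\top$ and $\hat M=\hat\eta(\hat S)$. Here $\hat\eta$ is defined from $(l/n,\hat\rho,\hat f)$ in place of $(c,\rho,f)$.
> 5. For each $q\le p$, let $\kappa_1(x),\dots,\kappa_q(x)$ be the best linear prediction coefficients of order $q$ for the spectrum $1-x+x\hat f$. The candidate $(\hat\rho,q)$ forecasts $X_t$ by $\sum_{s=1}^q\kappa_s(\hat M)X_{t-s}$.
> 6. Select the candidate with the least squared error at time $T$, and return its forecast for time $T+1$.

The algorithm uses $p-1$ eigendecompositions, together with Toeplitz systems and scalar root finding.

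## 4 Theoretical Analysis

### 4.1 The Minimax Forecast Error

**Assumption 1.** As $T\to\infty$, we have $l/T\to c\in(0,\infty)$ and $r/l\to\rho\in(0,1)$. The factors share one law, the noises share another, and neither law depends on $T$. The density $f$ is integrable, non-constant, bounded away from zero, and different from $1$ almost everywhere.

This allows every memory parameter $d\in(0,1/2)$. For $x\in[0,1]$, write

$$\sigma^2(x)=\exp\langle\log(1+x\varphi)\rangle,$$

so that (2) reads $\mathcal R=\int\sigma^2(\eta)\,d\nu$.

**Theorem 1.** *Let Assumption 1 hold and let $Z$ be Gaussian. Then*

$$\lim_{T\to\infty}\ \inf_{\widehat X}\ \sup_O\ \frac1l\,\mathbb E|X_{T+1}-\widehat X|^2=\mathcal R, \tag{3}$$

$$\lim_{T\to\infty}\ \inf_{\widehat\Pi}\ \sup_O\ \frac1l\,\mathbb E\|\Pi-\widehat\Pi\|_F^2=\int\eta(1-\eta)\,d\nu. \tag{4}$$

*The infima run over all measurable functions of $X$, which may depend on $f$ and $r$. The estimator $\eta(S)$ attains (4).*

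The proof has three ideas. First, under a uniformly random rotation, the posterior mean of $\Pi$ is a nondecreasing function of $S$. A bounded monotone function cannot exploit fine fluctuations of the spectrum, so weak limits of spectral measures bound its performance. Second, the equations for these limits factor into two copies of $\zeta(x)=z$. Third, an algebraic identity, equation (10) below, turns the error at each eigenvalue into the error of a scalar prediction problem. Appendix B gives the details.

### 4.2 Attainment without Gaussianity

**Assumption 2.** Each coordinate of $Z$ has the form $\Theta(\epsilon_t,\epsilon_{t-1},\dots)$. The i.i.d. sequences $\epsilon$ are independent across coordinates. There is one measurable map $\Theta$ and one law of $\epsilon$ for the factors, and likewise for the noises.

Finite variance is already part of the model, and no higher moment or mixing rate is required. The assumption covers fractionally integrated $t_3$ noise, finite-variance GARCH noise, and causal ARISE-$\Theta$ factors. It also covers the Gaussian case, by the Wold decomposition.

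**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\limsup_{p\to\infty}\ \limsup_{T\to\infty}\ \sup_O\ \frac1l\,\mathbb E\big|X_{T+1}-\widehat X^{(p)}_{T+1}\big|^2\le\mathcal R .$$

Thus ignorance of $f$ and $r$ costs nothing in the limit, and the Gaussian law is least favorable among the laws covered by Assumption 2. The proof is in Appendix C.

## 5 Application to Efficient Markets

A trader chooses a position $\theta\in\mathbb R^l$ from the history and receives the mean–variance utility

$$\mathbb E\Big[\theta^\top X_{T+1}-\tfrac12|\theta|^2\Big]=\tfrac12\,\mathbb E|X_{T+1}|^2-\tfrac12\,\mathbb E|X_{T+1}-\theta|^2 .$$

Here $|\theta|^2$ is the variance of the position under the white-noise benchmark. Let

$$P(x)=1+x\langle\varphi\rangle-\sigma^2(x)$$

be the predictable variance of the spectrum $1+x\varphi$. In a Gaussian market, Theorem 1 shows that the best utility per asset that can be guaranteed over all $O$ tends to $\frac12\int P(\eta)\,d\nu$. An oracle who knows $O$ obtains $\frac12\rho P(1)$. The *learnable share* is therefore

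$$\Lambda(c,\rho)=\frac{\int P(\eta)\,d\nu}{\rho P(1)} .$$

**Theorem 3.** *Let $f$ satisfy Assumption 1.*

*(i) For all $c>0$ and $\rho\in(0,1)$,*

$$0<\frac{P(\rho)}{\rho P(1)}<\Lambda(c,\rho)<1 .$$

*(ii) As $\rho\to0$, $\Lambda(c,\rho)\to P(m)/P(1)$. Here $m=0$ if $c\ge\langle\varphi^2\rangle$. Otherwise $m$ is the unique solution in $(0,1)$ of*

$$(1-m)\Big\langle\frac{\varphi^2}{1+m\varphi}\Big\rangle=c. \tag{5}$$

*(iii) For $f=|1-e^{i\lambda}|^{-2d}$ with $0<d<1/2$, this limit is zero if and only if*

$$d<\frac14\quad\text{and}\quad c\ge\frac{\Gamma(1-4d)}{\Gamma(1-2d)^2}-\frac{2\,\Gamma(1-2d)}{\Gamma(1-d)^2}+1 .$$

The lower bound in (i) is the share earned by applying the best common filter to every asset. A forecast that uses only the average spectrum is therefore strictly suboptimal for every $c$.

Equation (5) is the one-direction overlap formula of Luo, Alghamdi and Lu (2019), which appears here as a boundary case of (2). Part (iii) gives a precise sense in which long memory and efficiency can coexist. If the factors are dilute, $d<1/4$ and the market is wide enough, no learner can guarantee more than a vanishing share of the oracle's utility. For $d\ge1/4$, a positive share is learnable at every ratio $c$.

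## 6 Conclusions, Discussions, and Prospects

We determined the minimax forecast error of a whitened Gaussian market with linearly many identically distributed hidden factors. We also gave an algorithm that approaches this error without Gaussianity and without knowing the spectrum or the number of factors.

Two restrictions remain. The factors share one spectrum, which makes the single matrix $S$ sufficient. Several memory parameters would require several non-commuting matrices, and our monotonicity argument does not cover them. We also assume that the market can be whitened. The lower bounds remain valid for a learner who does not know $AA^\top$, but we do not claim that they are then attained. Removing either restriction is a natural next problem.

---

# Appendix

## A Technical Lemmas

Assumption 1 holds throughout. The letter $C$ denotes a constant independent of $T$. Unless stated otherwise, $O=I$, so that $\Pi$ is diagonal. We use four standard facts.

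- **(F1)** Let $\sigma_q^2(x)$ be the least linear prediction error from $q$ lags for the spectrum $1+x\varphi$. Then $\sigma_q^2(x)\downarrow\sigma^2(x)$ (Brockwell and Davis, 1991, §5.8).
- **(F2)** The empirical law of the eigenvalues $f_1,\dots,f_T$ of $\Sigma=\Sigma_T(f)$ converges weakly to the law of $f(\lambda)$ for uniform $\lambda$ (Tyrtyshnikov and Zamarashkin, 1998). Their mean is $\langle f\rangle$, so they are uniformly integrable.
- **(F3)** Let $F(z)=\int(y-z)^{-1}N(dy)$ be the Stieltjes transform of a finite positive measure. As $\varepsilon\downarrow0$, $-i\varepsilon F(y+i\varepsilon)\to N(\{y\})$. Also, $\pi^{-1}\operatorname{Im}F(y+i\varepsilon)$ tends to the density of $N$ Lebesgue-a.e., and to $\infty$ a.e. for the singular part.
- **(F4)** A matrix with at most $CT$ rows and columns and independent, centered, uniformly sub-Gaussian entries has norm $O(\sqrt T)$ with probability $1-O(e^{-T})$ (Vershynin, 2018, Theorem 4.4.5).

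Define the measures

$$U_T(B)=T^{-1}\operatorname{tr}\big(\Pi\,\mathbf 1_B(S)\big),\qquad V_T(B)=T^{-1}\operatorname{tr}\big((I-\Pi)\mathbf 1_B(S)\big).$$

Let $u_T,v_T$ be their Stieltjes transforms, and let $G=(S-z)^{-1}$.

Let $\omega_j$ be orthonormal eigenvectors of $\Sigma$. Put $x_j=X\omega_j$ and $D_j=1-1/f_j$. The $D_j$ are bounded, and

$$S=T^{-1}\sum_jD_jx_jx_j^\top .$$

In the Gaussian case, the $x_j$ are independent with laws $\mathcal N(0,I+(f_j-1)\Pi)$.

**Lemma 1.** *For $z\in\mathbb C^+$, the equation $\zeta(x)=z$ has exactly two solutions $\alpha,\beta$ in $\mathbb C^+$, counted with multiplicity. In the Gaussian case, $U_T$ and $V_T$ converge weakly in probability to measures $U$ and $V$ with Stieltjes transforms*

$$u=\alpha\beta,\qquad v=-(1-\alpha)(1-\beta).$$

*Proof.* **The limiting equations.** We use the leave-one-out method of Silverstein and Bai (1995). Since $\mathbb E\|S\|_1\le CT$, the mean measures are tight. Pass to a subsequence along which they converge to $U,V$, of masses $c\rho$ and $c(1-\rho)$. Their transforms $u,v$ take values in $\mathbb C^+$.

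Let $G_j$ be the resolvent with $x_j$ removed. The matrix $G-G_j$ has rank at most one and norm at most $2/\operatorname{Im}z$. The Efron–Stein inequality therefore gives $u_T\to u$ and $v_T\to v$ in probability.

Uniformly over $f_j\le K$, the following quadratic forms have conditional variance $O(1/T)$. Hence, up to errors that vanish in probability,

$$\frac{x_j^\top\Pi G_j\Pi x_j}{T}=f_ju,\qquad \frac{x_j^\top(I-\Pi)G_j(I-\Pi)x_j}{T}=v,\qquad \frac{x_j^\top\Pi G_j(I-\Pi)x_j}{T}=0. \tag{6}$$

Put $w=fu+v$ and $Q=f+\varphi w$. Since $\operatorname{Im}Q=\varphi\operatorname{Im}w$, we have $Q\ne0$, $|\varphi f/Q|\le1/\operatorname{Im}u$ and $|\varphi/Q|\le1/\operatorname{Im}v$.

For $E\in\{\Pi,I-\Pi\}$, the identity $SG=I+zG$ and the Sherman–Morrison formula give

$$\operatorname{tr}E+z\operatorname{tr}EG=\sum_j\frac{D_j\,x_j^\top GEx_j}{T}=\sum_j\frac{D_j\,x_j^\top G_jEx_j/T}{1+D_j\,x_j^\top G_jx_j/T}.$$

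The $j$-th term is at most $C|x_j|^2/T$ in modulus. By (F2), the terms with $f_j>K$ are thus negligible as $K\to\infty$. Dividing by $T$ and using (6), we obtain

$$z=\Big\langle\frac{\varphi f}{Q}\Big\rangle-\frac{c\rho}{u},\qquad z=\Big\langle\frac{\varphi}{Q}\Big\rangle-\frac{c(1-\rho)}{v}. \tag{7}$$

**Factorization.** Let $\alpha,\beta$ be the roots of $x^2-(1+u+v)x+u$. Then

$$u=\alpha\beta,\qquad v=-(1-\alpha)(1-\beta),\qquad Q=(1+\alpha\varphi)(1+\beta\varphi).$$

Multiply the first equation in (7) by $\alpha$, the second by $1-\alpha$, and add. This gives

$$z=\Big\langle\frac{\varphi}{1+\beta\varphi}\Big\rangle-\frac{c\rho}{\beta}+\frac{c(1-\rho)}{1-\beta}=\zeta(\beta).$$

By symmetry, $z=\zeta(\alpha)$. In particular, neither root is real.

For $z=it$ with $t\to\infty$, the roots can be labeled so that $\alpha\sim ic\rho/t$ and $\beta-1\sim ic(1-\rho)/t$. By continuity, both roots lie in $\mathbb C^+$ for every $z\in\mathbb C^+$. If they coincide, subtracting the equations in (7) gives $\zeta'(\alpha)=0$. So there are at least two solutions, counted with multiplicity.

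**No third solution.** Suppose there are three. After perturbing $z$, we may assume that they are distinct points $s_1,s_2,s_3$. Then

$$\frac{z-\bar z}{s_j-\bar s_k}=\frac{c\rho}{s_j\bar s_k}+\frac{c(1-\rho)}{(1-s_j)(1-\bar s_k)}-\Big\langle\frac{\varphi^2}{(1+s_j\varphi)(1+\bar s_k\varphi)}\Big\rangle .$$

The matrix on the right has at most two positive eigenvalues. The left side equals $2\operatorname{Im}z\int_0^\infty e^{it(s_j-\bar s_k)}dt$, which is a positive definite $3\times3$ matrix. This is a contradiction.

Thus $u$ and $v$ do not depend on the subsequence. $\square$

**Lemma 2.** *The solution $a(y)$ is unique for $y\in\Omega$, and*

$$U=c\,\eta\,\nu,\qquad V=c\,(1-\eta)\,\nu .$$

*For $\nu$-a.e. $y$, the equation $\zeta(x)=y$ has only one solution in $(0,1)$, so $\eta$ is continuous at $y$. For $z=y+i\varepsilon$ with $\varepsilon\downarrow0$, the roots can be labeled so that $\beta\to\eta(y)$. Then $\alpha\to a(y)$ if $y\in\Omega$, and $-i\varepsilon\alpha\to c-1$ if $y=0$ and $c>1$.*

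*Proof.* Call a solution $x_0$ of $\zeta(x)=y$ an *entrance* if $x_0\in\mathbb C^+$, or if $x_0\in(0,1)$ and $\zeta'(x_0)\ge0$.

Every entrance is a limit of solutions of $\zeta(x)=y+i\varepsilon$ in $\mathbb C^+$. For $x_0\in\mathbb C^+$, this follows from the open mapping theorem. For real $x_0$, write $\zeta(x)-y\sim A(x-x_0)^k$, where $A\ne0$ is real and $A>0$ if $k=1$. One of the $k$-th roots of $i/A$ lies in $\mathbb C^+$, which proves the claim.

By Lemma 1, there are at most two entrances. The smallest and the largest solutions in $(0,1)$ are entrances. So we can label $\beta\to\eta(y)$. For $y\in\Omega$, it follows that $a(y)$ is unique, that the solution in $(0,1)$ is unique, and that $\alpha\to a(y)$. Therefore

$$\operatorname{Im}(u+v)=\operatorname{Im}(\alpha+\beta)\to\operatorname{Im}a(y),\qquad \operatorname{Im}u\to\eta(y)\operatorname{Im}a(y).$$

If $y\notin\Omega\cup\{0\}$, then $\operatorname{Im}\alpha\to0$. Otherwise, a subsequence with imaginary part bounded below would converge to a solution in $\mathbb C^+$ or to infinity. In the second case $\zeta(\alpha)\to0$ by dominated convergence. Both cases are impossible. By (F3), the formulas for $U$ and $V$ hold on $\mathbb R\setminus\{0\}$.

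Suppose $U+V$ has an atom of mass $A_0>0$ at zero. For $z=i\varepsilon$, we have $-z\alpha\to A_0$, so $\alpha\to\infty$ non-tangentially. Hence there is only one entrance, and

$$U(\{0\})=\lim(-z\alpha\beta)=A_0\,\eta(0).$$

Since $\varphi\ne0$ a.e., dominated convergence gives $z\alpha=\alpha\zeta(\alpha)\to1-c$. Thus $A_0=c-1$. Conversely, an atom exists when $c>1$, because $\operatorname{rank}S\le T$. $\square$

**Lemma 3.** *Under Assumption 2, $U_T\to U$ and $V_T\to V$ weakly in probability.*

*Proof.* Let $E\in\{\Pi,I-\Pi\}$. Consider a second pair $(\tilde X,\tilde D)$, with $\tilde D$ symmetric and bounded, and its resolvent $\tilde G$. The resolvent identity gives

$$\frac{|\operatorname{tr}E(G-\tilde G)|}{T}\le\frac{C}{T^2}\Big(\|X-\tilde X\|_F\big(\|X\|_F+\|\tilde X\|_F\big)+\|X\|_F\|X(D-\tilde D)\|_F\Big). \tag{8}$$

**Reduction to finite dependence.** Approximate each coordinate within $\delta$ in $L^2$ by a centered bounded function $\tilde Z_t$ of $(\epsilon_t,\dots,\epsilon_{t-L})$. If $g$ and $\tilde g$ are the two spectral densities, the Cauchy–Schwarz inequality for the cross-spectrum gives $\langle(\sqrt g-\sqrt{\tilde g})^2\rangle\le\delta^2$. Gaussian series with these spectra can therefore also be coupled within $\delta$, by filtering one white noise. By (8), it suffices to compare $\tilde Z$ with its Gaussian counterpart.

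For a centered $L$-dependent vector $\xi$ with bounded fourth moments,

$$\operatorname{Var}(\xi^\top B\xi)\le C\|B\|_F^2. \tag{9}$$

Indeed, its covariance matrix is bounded, and its fourth cumulants vanish unless all four indices lie within $3L$ of each other.

**Row replacement.** We replace the rows one at a time, as in Yaskov (2014). Let $\xi^\top$ be row $i$, and let $W$ contain the other rows. Split the columns by their residue modulo $L+1$. Then (F4) gives $\|W\|\le C\sqrt T$ with probability $1-o(1)$, uniformly in $i$.

Let $G_-=(WDW^\top/T-z)^{-1}$, and let $E_-$ be the corresponding minor of $E$. With $s=WD\xi/T$, the Schur complement formula gives

$$\operatorname{tr}EG-\operatorname{tr}E_-G_-=\frac{E_{ii}+s^\top G_-E_-G_-s}{\xi^\top D\xi/T-z-s^\top G_-s}.$$

The denominator has imaginary part $-(1+|G_-s|^2)\operatorname{Im}z$, so the ratio is bounded by $1/\operatorname{Im}z$. The ratio depends on $\xi$ through two forms $\xi^\top B\xi/T$, with $\|B\|\le C$ on the event above. By (9), these concentrate at values that depend only on $W$ and the covariance of $\xi$.

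Each replacement thus changes $\mathbb E\operatorname{tr}EG$ by $o(1)$, uniformly, and the total change is $o(T)$. The bound on the ratio and the Efron–Stein inequality give $\operatorname{Var}(\operatorname{tr}EG)=O(T)$. Lemma 1 completes the proof. $\square$

Let $k=k^{(T)}\in\mathbb R^T$ be the vector of best linear prediction coefficients from $T$ observations for the spectrum $f$. Put $k_j=\omega_j^\top k$, and note that $\sum_jf_jk_j^2\le\langle f\rangle$.

**Lemma 4.** $\displaystyle\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\sum_{j:\,|f_j-1|\le\varepsilon}k_j^2=0.$

*Proof.* We adapt the classical argument that a non-constant self-adjoint Toeplitz operator has no eigenvalues (Hartman and Wintner, 1954). Index vectors by the lag $s\ge1$, and identify them with polynomials in $e^{is\lambda}$. Let $\mathcal H$ be their closure in $L^2(f)$. Since $f$ is bounded away from zero, $\mathcal H$ embeds continuously in the Hardy space $H^2$. The vectors $k^{(T)}$ are projections of the constant $1$ onto increasing subspaces, so they converge in $\mathcal H$.

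Suppose the claim fails. Along a subsequence, there are $\varepsilon_T\to0$ such that $g_T=\sum_{|f_j-1|\le\varepsilon_T}k_j\omega_j$ satisfies $g_T^\top k^{(T)}\ge\delta>0$. The $g_T$ are bounded in $\mathcal H$, and any weak limit $g$ is nonzero.

We have $|(\Sigma-I)g_T|\to0$ and $|\varphi|\le Cf$. Hence $\langle\varphi g\bar h\rangle=0$ for every $h\in\mathcal H$. Taking $h=e^{is\lambda}g$ with $s\ge0$ shows that all Fourier coefficients of the real function $\varphi|g|^2$ vanish. Since $\varphi\ne0$ a.e., we get $g=0$, a contradiction. $\square$

## B Full Proofs for Theorem 1

The upper bound in (3) follows from Theorem 2. For the lower bounds, give $O$ the Haar prior. The minimax risk is at least the Bayes risk.

**The posterior mean is monotone.** The vector $x_j$ has precision matrix $I-D_j\Pi$, whose determinant does not depend on $\Pi$. The posterior of $\Pi$ is therefore the uniform law tilted by $\exp(\frac T2\operatorname{tr}\Pi S)$.

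Its mean $M=M(S)$ is equivariant under orthogonal conjugation. It is thus scalar on each eigenspace of $S$, and $M=b(S)$ for a data-dependent function $b$ with values in $[0,1]$.

Moreover, $M(S)$ is the gradient of the convex function $\frac2T\log\int\exp(\frac T2\operatorname{tr}\Pi S)\,d\Pi$. Hence

$$\operatorname{tr}\big[(M(S)-M(\tilde S))(S-\tilde S)\big]\ge0 .$$

Let $\tilde S$ be obtained from $S$ by exchanging two eigenvalues $y,\tilde y$. This gives $(b(y)-b(\tilde y))(y-\tilde y)\ge0$. We may therefore take $b$ nondecreasing on $\mathbb R$.

**The Bayes forecast error.** Given $\Pi$ and $X$, the mean of $X_{T+1}$ is $\Pi Xk=\sum_jk_j\Pi x_j$. Changing the sign of one $x_j$ preserves both $S$ and the joint law, so cross terms vanish. The Bayes risk per asset is

$$\mathcal R_T=\frac rl\,\sigma_T^2(1)+\frac{l-r}{l}+\sum_jk_j^2\,\frac{\mathbb E|(\Pi-M)x_j|^2}{l}.$$

By equivariance, we can evaluate these expectations at $O=I$. Put

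$$\psi(x,f)=\frac{x(1-x)f}{1-x+xf}.$$

**Claim.** *If $j=j(T)$ and $f_j\to f_*\in(0,\infty)\setminus\{1\}$, then*

$$\liminf_{T\to\infty}\ l^{-1}\mathbb E|(\Pi-M)x_j|^2\ge\int\psi(\eta,f_*)\,d\nu .$$

*Proof.* In this proof, $\varphi_*=f_*-1$, and $w$ and $Q$ are evaluated at $f_*$. For a real number $s$, write the spectral measure of $S$ in the vector $(\Pi-s)x_j/\sqrt T$ as

$$N_T^0-2sN_T^1+s^2N_T^2 .$$

Thus $N_T^0$ and $N_T^2$ are the spectral measures of $\Pi x_j/\sqrt T$ and $x_j/\sqrt T$, and

$$T^{-1}|(\Pi-M)x_j|^2=\int\big(dN_T^0-2b\,dN_T^1+b^2\,dN_T^2\big).$$

The measure on the right is nonnegative, so we may restrict it to subsets.

By (6) and the Sherman–Morrison formula, the three measures converge vaguely in probability to limits $N^0,N^1,N^2$. The measure $N^0-2sN^1+s^2N^2$ has Stieltjes transform

$$F_s=(1-s)^2f_*u+s^2v-\frac{\varphi_*\big((1-s)f_*u-sv\big)^2}{Q}.$$

We expand this quadratic polynomial in $s$ about $\beta$. Lemma 1 gives

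$$(1-\beta)f_*u-\beta v=\beta(1-\beta)(1+\alpha\varphi_*),\qquad Q=(1+\alpha\varphi_*)(1+\beta\varphi_*).$$

Substituting, the value at $s=\beta$ is $(\alpha-\beta)\psi(\beta,f_*)$, and the derivative there is $-2\psi(\beta,f_*)$. The leading coefficient is $f_*w/Q$, which is the transform of $N^2$. Hence

$$F_s=(\alpha+\beta-2s)\,\psi(\beta,f_*)+(s-\beta)^2\,\frac{f_*w}{Q}. \tag{10}$$

*On $\Omega$.* By Lemma 2, all terms in (10) have finite boundary values, with $\beta\to\eta(y)$ real. So the limits are absolutely continuous on $\Omega$. Since $\operatorname{Im}(f_*w/Q)\ge0$, every real $s$ satisfies

$$\operatorname{Im}F_s(y+i0)\ge\psi(\eta(y),f_*)\operatorname{Im}a(y).$$

Let $J\subset\Omega\setminus\{0\}$ be a compact interval. The limits have no atoms there, so the three measures converge uniformly over subintervals of $J$. The level sets of $b$ and $b^2$ are intervals. Thus, uniformly over nondecreasing $b$ with values in $[0,1]$,

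$$\int_J\big(dN_T^0-2b\,dN_T^1+b^2\,dN_T^2\big)\ge c\int_J\psi(\eta,f_*)\,d\nu-o_P(1).$$

*At zero, when $c>1$.* For $z=i\varepsilon\to0$, we have $w\to\infty$. Hence $f_*w/Q\to f_*/\varphi_*$ stays bounded, and $N^2(\{0\})=0$. Equation (10) and Lemma 2 give $N^0(\{0\})=(c-1)\psi(\eta(0),f_*)$.

By the triangle inequality, the interval $J_\delta=[-\delta,\delta]$ contributes at least

$$\Big(N_T^0(J_\delta)^{1/2}-N_T^2(J_\delta)^{1/2}\Big)_+^2 .$$

As $T\to\infty$ and then $\delta\to0$, this tends to $c\,\nu(\{0\})\,\psi(\eta(0),f_*)$.

Add the contributions of finitely many disjoint intervals $J$ and of $J_\delta$. Then exhaust $\Omega\setminus\{0\}$, apply Fatou's lemma, and use $l/T\to c$. $\square$

**Summation.** By compactness and continuity in $f_*$, the claim holds uniformly for $f_j$ in compact subsets of $(0,\infty)\setminus\{1\}$. The $f_j$ are bounded away from zero, and $0\le\psi\le1$. The remaining indices are negligible, by Lemma 4 and the bound $\sum_{f_j>K}k_j^2\le\langle f\rangle/K$. Since $\int\eta\,d\nu=\rho$,

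$$\mathcal R_T\ge\int\Big[\eta\,\sigma_T^2(1)+1-\eta+\sum_jk_j^2\,\psi(\eta,f_j)\Big]d\nu-o(1).$$

The bracket equals $\sigma_T^2(\eta)$. To see this, consider a predictor with coordinates $\kappa_j$ in the basis $\omega_j$. Its error for the spectrum $1-\eta+\eta f$ is

$$\eta\Big(\sigma_T^2(1)+\sum_jf_j(\kappa_j-k_j)^2\Big)+(1-\eta)\Big(1+\sum_j\kappa_j^2\Big),$$

and minimizing over each $\kappa_j$ gives the bracket. By (F1), $\liminf\mathcal R_T\ge\mathcal R$. This proves (3).

**The factor space.** For any function $b$,

$$T^{-1}\|\Pi-b(S)\|_F^2=\int(1-b)^2\,dU_T+\int b^2\,dV_T .$$

For $b=\eta$, Lemmas 1 and 2 and bounded convergence give the upper bound in (4).

For the lower bound, note that $U_T(\{0\})+V_T(\{0\})\ge(l-T)_+/T$. Together with weak convergence, this forces $U_T(\{0\})\to U(\{0\})$ and $V_T(\{0\})\to V(\{0\})$. There are no other atoms in the limit, so the convergence is uniform over intervals, and hence over monotone $b$ with values in $[0,1]$. The inequality

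$$(1-b)^2\eta+b^2(1-\eta)\ge\eta(1-\eta)$$

completes the proof. $\square$

## C Full Proofs for Theorem 2

Algorithm 1 is equivariant under rotations, so we take $O=I$.

**Validation.** Fix $p$. For a candidate and a spectrum $g$, put

$$e_g(x)=\Big\langle\Big|1-\sum_{s\le q}\kappa_s(x)e^{is\lambda}\Big|^2g\Big\rangle,\qquad \hat R=\frac1l\operatorname{tr}\Big[\Pi\,e_f(\hat M)+(I-\Pi)\,e_1(\hat M)\Big].$$

The clipping bounds all coefficients $\kappa_s(x)$ by a constant $C_p$. We claim that the candidate's loss per asset, at either time $T$ or time $T+1$, differs from $\hat R$ by $o(1)$ in $L^1$.

Replace $X_{T-p},\dots,X_{T+1}$ by the approximations $\tilde Z$ from Lemma 3. This changes the loss by at most $C_p\delta$ in $L^1$. For large $T$, the new variables are independent of $X_\circ$. Given $X_\circ$, the new loss has variance $O(1/l)$ by (9), with the variables ordered by asset. Its conditional mean is $\hat R$ with the two spectra replaced by their approximations, which is within $C_p\delta$ of $\hat R$. Letting $\delta\to0$ proves the claim.

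There are finitely many candidates. The risk of the selected forecast is therefore at most $\mathbb E\hat R+o(1)$ for every fixed candidate.

**A good candidate.** Fix $q$, and let $\hat\rho$ be a grid point nearest to $\rho$. For fixed $p$, the $L^1$ ergodic theorem shows that $\hat f$ converges uniformly, in probability, to a deterministic function $f^{(p)}$. This function is the clipped version of $1+(\rho/\hat\rho)\varphi^{(p)}$, where $\varphi^{(p)}$ is the Fejér mean of $\varphi$. As $p\to\infty$, we have $f^{(p)}\to f$ in $L^1$, and the $f^{(p)}$ are eventually bounded below by a fixed positive constant.

The matrix $B=\Sigma_n(f^{(p)})^{-1}-\Sigma_n(f)^{-1}$ then satisfies

$$\|B\|\le C,\qquad \|B\|_F^2\le C\|B\|_1\le Cn\langle|f^{(p)}-f|\rangle .$$

For every $K\ge1$, it follows that

$$\mathbb E\|X_\circ B\|_F^2\le C\,l\,n\,\Big(K\langle|f^{(p)}-f|\rangle+\langle(f-K)_+\rangle\Big).$$

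From here on, limits are taken in probability, first as $T\to\infty$ and then as $p\to\infty$. By (8) and Lemma 3, applied with sample size $n$, the two spectral measures of $\hat S$ converge to $U$ and $V$.

The estimated version of $\zeta$ converges to $\zeta$ locally uniformly on $(0,1)$, and its first term stays bounded. Thus, if $\hat y\to y$, every limit point of $\hat\eta(\hat y)$ solves $\zeta(x)=y$ in $(0,1)$. By Lemma 2, $\hat\eta(\hat y)\to\eta(y)$ for $\nu$-a.e. $y$. The extended continuous mapping theorem now gives, for continuous $F$ on $[0,1]$,

$$\frac1l\operatorname{tr}\Pi F(\hat M)\to\int\eta\,F(\eta)\,d\nu,\qquad \frac1l\operatorname{tr}(I-\Pi)F(\hat M)\to\int(1-\eta)F(\eta)\,d\nu .$$

Since $q$ is fixed, the $\kappa_s(x)$ converge uniformly in $x$ to the exact coefficients of order $q$ for $1+x\varphi$. For those coefficients,

$$x\,e_f(x)+(1-x)\,e_1(x)=\sigma_q^2(x).$$

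Hence $\hat R\to\int\sigma_q^2(\eta)\,d\nu$.

The expectations converge as well. Indeed, $\hat R\le C_p$ always, and for large $p$ it is bounded by a constant independent of $p$ with probability tending to one as $T\to\infty$. Finally, let $q\to\infty$ and use (F1). $\square$

## D Full Proofs for Theorem 3

**Part (i).** Put $\chi=\varphi/(1+x\varphi)$. Since $f$ is non-constant,

$$P''(x)=\sigma^2(x)\big(\langle\chi^2\rangle-\langle\chi\rangle^2\big)>0\quad\text{on }(0,1).$$

Also, $P(0)=P'(0+)=0$. Under $\nu$, the weight $\eta$ lies in $(0,1)$ and has mean $\rho$. It is not constant, because $\eta$ is injective and $\nu$ has an absolutely continuous part. Strict convexity gives

$$0<P(\rho)<\int P(\eta)\,d\nu<\rho P(1).$$

**Part (ii).** We mark the dependence on $\rho$ by a subscript. Put

$$\zeta_0(x)=\Big\langle\frac{\varphi}{1+x\varphi}\Big\rangle+\frac{c}{1-x},\qquad y_*=\langle\varphi\rangle+c .$$

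Then

$$\zeta_0(x)-y_*=\frac{x}{1-x}\Big(c-\Big\langle\frac{(1-x)\varphi^2}{1-x+xf}\Big\rangle\Big).$$

The last average decreases strictly from $\langle\varphi^2\rangle$ to $0$. So $\zeta_0(x)=y_*$ has a solution in $(0,1)$ exactly when $c<\langle\varphi^2\rangle$. That solution is $m$, and $\zeta_0-y_*$ changes sign there from negative to positive.

The probability measure $\bar U_\rho=U_\rho/(c\rho)$ has transform $\alpha\beta/(c\rho)$. For $x\in\mathbb C^+$, we have $|1+x\varphi|\ge\operatorname{Im}x/|x|$. Dominated convergence therefore gives $\zeta_\rho(\rho s)\to y_*-c/s$, locally uniformly in $s\in\mathbb C^+$. By Hurwitz's theorem, one root is asymptotic to $c\rho/(y_*-z)$.

If $\zeta_0(x)=z$ has a solution $x(z)\in\mathbb C^+$, the other root converges to it. The transform of $\bar U_\rho$ then converges to

$$\frac{x(z)}{y_*-z}. \tag{11}$$

The function $\zeta_0$ has a simple pole at $1$. For $z=it$ with $t$ large, it gives such a solution, with $x(z)-1\sim ic/t$. Hence the $\bar U_\rho$ are tight. Let $\bar U$ be a limit along a sequence $\rho\to0$.

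Suppose that, along a further subsequence, $y_\rho\to y$ and $\eta_\rho(y_\rho)\to x_0>0$. Then $x_0<1$, $\zeta_0(x_0)=y$ and $\zeta_0'(x_0)\ge0$. The entrance argument of Lemma 2 and (11) show that the transform of $\bar U$ at $y+i\varepsilon$ is

$$\frac{x_0+o(1)}{y_*-y-i\varepsilon}.$$

If $y\ne y_*$, its imaginary part tends to zero. By (F3), such points form a $\bar U$-null set. If $y=y_*$, then $x_0=m$ and $\bar U(\{y_*\})=m$. Conversely, if $m>0$, the sign change at $m$ gives $\liminf\eta_\rho(y_\rho)\ge m$ whenever $y_\rho\to y_*$.

Thus, for $\bar U$-a.e. $y$ and all $y_\rho\to y$, we have $\eta_\rho(y_\rho)\to m\,\mathbf 1_{\{y=y_*\}}$. The function $P(x)/x$ extends continuously by $0$ at $x=0$. Therefore

$$\frac1\rho\int P(\eta_\rho)\,d\nu_\rho=\int\frac{P(\eta_\rho)}{\eta_\rho}\,d\bar U_\rho\to P(m).$$

**Part (iii).** We have $P(m)=0$ exactly when $c\ge\langle f^2\rangle-2\langle f\rangle+1$. The average $\langle|1-e^{i\lambda}|^{-2s}\rangle$ equals $\Gamma(1-2s)/\Gamma(1-s)^2$ for $s<1/2$, and is infinite for $s\ge1/2$. Take $s=d$ and $s=2d$. $\square$
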